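# The Effective Dimension of Approximate Principal Direction Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the worst-case vector-quantization error of an *approximate principal direction tree* (APD tree) depends on the number $t$ of power iterations per split. On data of Assouad dimension $d$, an optimal quantizer with $N$ cells has error $O(N^{-2/d})$. We prove that for an APD tree with median hyperplane splits and $t\ge1$, the corresponding worst-case exponent is exactly $2/(2td+2)$. With the usual outlier splits and a large outlier parameter, the denominator lies between $2td$ and $2td+5$.

Thus APD trees adapt to Assouad dimension for every fixed $t$, with no assumption on the spectra of their cells. However, further iterations make the worst-case exponent worse. On some data, a single iteration is already polynomially worse than none.

## 1. Introduction

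A *spatial partition tree* splits a data set recursively. After $L$ levels it has $N=2^L$ cells, and replacing each point by the mean of its cell gives a vector quantizer. One would like the error to decay at a rate set by the *intrinsic dimension* of the data rather than by the ambient dimension $D$.

Dasgupta & Freund (2008) showed that $k$-d trees fail to do this and that random-projection (RP) trees succeed. They considered two notions of intrinsic dimension. *Local covariance dimension* is a condition on the eigenvalues of each cell. *Assouad dimension* is a covering condition on the data alone. Dhesi & Kar (2010) sharpened the Assouad bounds for RP trees. Verma et al. (2009) analyzed PCA trees, which split along the top eigenvector, under local covariance dimension.

McCartin-Lim et al. (2012) joined the two rules. Their APD tree splits along $C^tg$, where $C$ is the covariance matrix of the cell and $g$ is a random vector. They present $t$ as a trade-off between time and accuracy, and both their one-split guarantee and their experiments improve as $t$ grows. We ask whether time is the only cost. *Can further iterations make the tree worse, and if so, by how much?*

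**Effective Dimension.** Say that a tree has *effective dimension* $d'$ if its worst-case error decays like $N^{-2/d'}$. We show that $t\ge 1$ iterations turn Assouad dimension $d$ into effective dimension $2td+2$. We know of no earlier upper or lower bound for $t\ge1$ in terms of Assouad dimension.

The factor $2t$ has a simple explanation. Consider a feature of size $r$ inside a cell of size $R$. Its eigenvalue is smaller than the top one by a factor $(r/R)^2$. After $t$ iterations it can therefore be masked by a perturbation of size $r(r/R)^{2t}$ along the dominant directions. Between these two scales, a $d$-dimensional set has room for $2td\log(R/r)$ bits, and the tree can be made to spend one level on each bit. The upper bound shows that nothing worse can happen.

**Outline.** Section 2 gives the definitions. Section 3 recalls the APD construction and states our results. Section 4 proves the upper bound, and Section 5 constructs data that match it.

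## 2. Preliminary Definitions

Logarithms are to base 2, and powers of two may have negative exponents.

### 2.1. Quantization Error

Let $S\subset\mathbb R^D$ be a finite multiset. For $A\subseteq S$, let $\mu(A)=|A|/|S|$ be its *mass* and $\Delta(A)$ its diameter. Its *average diameter* $\Delta_a(A)$ is given by $\Delta_a^2(A)=|A|^{-2}\sum_{x,y\in A}\|x-y\|^2$.

**Definition 2.1** (VQ-error). *Let*
$$\Sigma_A=\frac1{|S|}\sum_{x\in A}(x-\mathrm{mean}(A))(x-\mathrm{mean}(A))^T,\qquad e(A)=\operatorname{tr}\Sigma_A=\tfrac12\mu(A)\Delta_a^2(A).$$
*The VQ-error $VQ_L$ of a tree is the sum of $e(A)$ over its cells at depth $L$.*

The function $e$ is superadditive on disjoint sets, so $VQ_L$ is nonincreasing in $L$. If at least half of the points of $A$ are at the origin, then Cauchy–Schwarz gives
$$\Sigma_A\succeq\frac1{2|S|}\sum_{x\in A}xx^T.\tag{1}$$

### 2.2. Assouad Dimension

**Definition 2.2** (Assouad, 1983). *$S$ is $(K,d)$-homogeneous if, for all $0<r\le R$, the part of $S$ in any ball of radius $R$ can be covered by $K(R/r)^d$ balls of radius $r$.*

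A family of data sets has Assouad dimension at most $d$ if one constant $K$ serves for all of them. Sets of doubling dimension $d$ are $(2^d,d)$-homogeneous.

## 3. The APD Construction

### 3.1. The Splitting Rule

Algorithm 1 is the rule of McCartin-Lim et al. (2012), with outlier parameter $c>4$. Each node $A$ has its own independent standard Gaussian vector $g_A$. The case $t=0$ is the RP rule, and we write $c=\infty$ for the tree that uses hyperplanes only.

> **Algorithm 1** Splitting a cell $A$
>
> **if** $\Delta^2(A)>c\,\Delta_a^2(A)$, sort $A$ by $\|x-\mathrm{mean}(A)\|$ (*sphere split*)
>
> **else** sort $A$ by $x\cdot\Sigma_A^tg_A$ (*hyperplane split*)
>
> **return** the first half and the second half

We assume that $2^L$ divides $|S|$, and we break ties by a fixed order. Sphere splits have the following property (Dasgupta & Freund, 2008).

**Proposition 3.1.** *Let $2^{-\alpha_c}=1/2+2/c$. A sphere split of $A$ into $A_1,A_2$ satisfies $\frac12(\Delta^2(A_1)+\Delta^2(A_2))\le2^{-\alpha_c}\Delta^2(A)$.*

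Indeed, by Markov's inequality the inner half lies within $\Delta_a(A)$ of the mean.

### 3.2. Comparison between splitting rules

Suppose a cell has no outliers and local covariance dimension $d_{\rm cov}$. Let $k$ be the sum of its top $d_{\rm cov}$ eigenvalues divided by the largest. One split is known to remove the following fraction of its error:

1. **RP rule:** $\Omega(1/d_{\rm cov})$ in expectation (Dasgupta & Freund, 2008).
2. **PCA rule:** $\Omega(1/k^2)$ (Verma et al., 2009).
3. **APD rule:** $\Omega(k^{-2}d_{\rm cov}^{-2/(2t+1)})$ with constant probability (McCartin-Lim et al., 2012).

The third bound improves with $t$. We compare whole trees instead.

**Definition 3.1** (Effective dimension). *$d_{\rm eff}(t,c,d)$ is the infimum of the numbers $d'>0$ with the following property. For every $K$, we have $\mathbb E[VQ_L]=O(2^{-2L/d'})$, uniformly over all $D$ and all $(K,d)$-homogeneous $S\subset\mathbb R^D$ of diameter at most 1.*

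**Theorem 3.1** (Main Result). *For every integer $t\ge1$ and every real $d>0$,*
$$d_{\rm eff}(t,\infty,d)=2td+2 .$$
*For $4<c<\infty$ we have $d_{\rm eff}(t,c,d)\le2td+2+2/\alpha_c$. For $2^{20}\le c<\infty$,*
$$2td\le d_{\rm eff}(t,c,d)<2td+5 .$$
*The upper bounds also hold for $t=0$, with $d$ in place of $2td$.*

The bound for $t=0$ is only a benchmark, and we do not claim it is sharp. Our lower bounds hold at every sufficiently large depth, which gives the following separation.

**Corollary 3.1.** *Let $t\ge1$. Suppose that $c=\infty$, or that $c\ge2^{20}$ and $d\ge5$. There is a $K$ such that, for every large $N=2^L$, some $(K,d)$-homogeneous data set has the following property. The expected VQ-error with $t$ iterations is $N^{\Omega(1)}$ times that with any smaller number of iterations, including zero.*

These are worst-case statements with $t,d,K$ fixed and $L\to\infty$. The constant $K$ in the lower bound is large, and it grows as the exponent approaches its limit. The hard cells have $d_{\rm cov}$ much larger than $d$, so there is no conflict with the one-split bounds above.

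## 4. Theoretical Analysis of APD trees

Throughout this section, $S$ is $(K,d)$-homogeneous with diameter at most 1, and constants may depend on $K,d,t,c$. Set
$$\tau=d\max(t,\tfrac12),\qquad q=\frac{\tau}{\tau+1}.$$
Let $s(A)$ be the number of sphere splits above the node $A$. To prove the upper bounds we analyze
$$Z_L=\mathbb E\sum_{\mathrm{depth}(A)=L}W(A),\qquad\text{where } W(A)=2^{-(1-q)s(A)}e(A)^q .$$
We will show that $Z_L\le2^{o(L)}$. The idea is to name each cell of large error by an approximation to one of its points, and then to count names.

For each power of two $\sigma\le1$, fix a maximal subset $\mathcal N_\sigma\subseteq S$ with pairwise distances greater than $\sigma$. Let $\pi_\sigma(x)$ be a nearest point of $\mathcal N_\sigma$ to $x$, so that $\|x-\pi_\sigma(x)\|\le\sigma$ for $x\in S$. A ball of radius $R\ge\sigma$ contains $O((R/\sigma)^d)$ points of $\mathcal N_\sigma$, and $|\mathcal N_1|=1$.

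A hyperplane split compares
$$f_A(x)=g_A\cdot(\Sigma_A/e(A))^t\,x$$
with a threshold. (Put $f_A=0$ if $e(A)=0$.) Given $A$, the variable $f_A(z)$ is a centered Gaussian with variance at most $\|z\|^2$.

### 4.1. Projections and witnesses

**Lemma 4.1.** *Let $\rho=\|x-y\|>0$. Suppose $A$ has mass at least $\Lambda/\rho^2$ in each of $\mathrm{Ball}(x,\rho/4)$ and $\mathrm{Ball}(y,\rho/4)$. Then, with probability at least $1-\xi$,*
$$|f_A(x-y)|\ge\xi\rho\left(\frac{\Lambda}{16\,e(A)}\right)^t .$$

*Proof.* Let $z=(x-y)/\rho$. Along $z$, the mean of $A$ is at least $\rho/2$ from $x$ or from $y$. Hence $z^T\Sigma_Az\ge\Lambda/16$, and Jensen's inequality gives $\|\Sigma_A^tz\|\ge(\Lambda/16)^t$. A standard Gaussian lies in $(-\xi,\xi)$ with probability at most $\xi$. □

The next lemma is the usual chaining bound for Gaussian projections of doubling sets (compare Indyk & Naor, 2007). Let $\delta_0=2^{-\lceil L\sqrt{\log L}\rceil}$.

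**Lemma 4.2.** *For large $L$, the following event $\mathcal E$ has probability at least $1-2^{-3L}$. For all nodes $A$ of depth less than $L$, all $r\ge\delta_0$, and all $x,y\in S$ with $\|x-y\|\le r$, we have $|f_A(x-y)|\le Lr$.*

*Proof.* Condition on $A$. There are $O(2^{2id})$ pairs in $\mathcal N_{2^{-i}}\cup\mathcal N_{2^{-i-1}}$. Except with probability $2^{-4L}$, all such pairs $z,z'$, for all $i\ge0$, satisfy $|f_A(z-z')|=O(\sqrt{i+L})\,\|z-z'\|$.

We may assume $r\le1$. Choose $i$ with $2^{-i-1}<r\le2^{-i}$, and join $x$ to $y$ through their images under $\pi_{2^{-j}}$ for $j\ge i$. This gives $|f_A(x-y)|=O(r\sqrt{i+L})\le Lr$. A union bound over the nodes finishes the proof. □

**Definition 4.1** (Witnesses). *A cell $A$ has $k$ witnesses at level $\Lambda$ if there are points $x_1,\dots,x_k\in A$ and powers of two $r_1,\dots,r_k$ such that*
$$\mu(A\cap\mathrm{Ball}(x_i,r_i))\ge\Lambda/r_i^2,\qquad\|x_i-x_j\|>64\max(r_i,r_j)\quad(i\ne j).$$

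If $k\ge2$, the radii lie in $[\sqrt\Lambda,1]$. We find witnesses by adapting the greedy procedure of Mettu & Plaxton (2003).

**Lemma 4.3.** *Let $k\ge2$ and $0<\Lambda\le1/2$. Either $A$ has $k$ witnesses at level $\Lambda$, or there is $Y\subseteq A$ with $|Y|<k$ and*
$$\frac1{|S|}\sum_{x\in A}\mathrm{dist}(x,Y)^2=O(k\Lambda\log(1/\Lambda)).$$

*Proof.* For $x\in A$, let $r(x)$ be the least power of two $r$ with $\mu(A\cap\mathrm{Ball}(x,r))\ge\Lambda/r^2$. Scan $A$ in order of increasing $r(x)$. Add $x$ to $Y$ if it is more than $64r(x)$ from every point already in $Y$. If $|Y|\ge k$, we have the witnesses.

Otherwise, let $\rho$ be a power of two, and consider the points with $\mathrm{dist}(x,Y)\in(\rho,2\rho]$. They all have $r(x)>\rho/64$. They can be divided into $O(k)$ sets of diameter at most $\rho/64$, and each set has mass less than $\Lambda(64/\rho)^2$. So each $\rho$ contributes $O(k\Lambda)$. Distances below $\sqrt\Lambda$ contribute at most $\Lambda$. □

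### 4.2. Cells with many witnesses

Suppose, for a contradiction, that $Z_L\ge2^{2\beta L}$ for some $\beta>0$ along a sequence of data sets with $L\to\infty$. Replace $L$ by the depth $\ell\le L$ that maximizes $2^{-\beta\ell}Z_\ell$. Since $Z_\ell\le2^\ell$, the new depths still tend to infinity, and
$$Z_L\ge2^{\beta L},\qquad Z_\ell\le2^{-\beta(L-\ell)}Z_L\quad(\ell\le L).\tag{2}$$
We assume (2) until the end of the proof of Theorem 4.1. We write $X\lesssim Y$ for $X\le2^{o(L)}Y$, where the $o(L)$ term is uniform over cells and outcomes. Let $h=\lceil\sqrt L\rceil$.

**Lemma 4.4.** *There are $\Lambda\ge2^{-O(L)}$ and an integer $s$ with the following property. Let $\mathcal A$ be the family of cells $A$ at depth $L-h$ that have $s(A)=s$, $e(A)\ge\Lambda$, and $L$ witnesses at level $\Lambda$. Then $n=\mathbb E|\mathcal A|$ satisfies*
$$n\,2^{-(1-q)s}\Lambda^q\gtrsim Z_L.\tag{3}$$

*Proof.* Let $B$ be a cell at depth $L-h$. The descendants of all cells with $e(B)<2^{-L/q}$ contribute at most 1 to $Z_L$, so assume $e(B)\ge2^{-L/q}$. Call $B$ *rich* if it has $L$ witnesses at level $\Lambda_B=2^{-L^{3/4}}e(B)$.

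Suppose $B$ is not rich. Lemma 4.3 gives a set $Y$ of fewer than $L$ centers with cost at most $L^3\Lambda_B$. Call a depth-$L$ descendant $A$ *heavy* if $e(A)\ge2^{-h/q}e(B)$. The other descendants have total $W$-weight at most $W(B)$.

By Lemma 4.3 with $k=2$, a heavy $A$ has two witnesses $(x_i,r_i)$ at level $\Lambda'=2^{-h/q}e(B)/L^2$. Put
$$\theta^2=L^3\Lambda_B/\Lambda'=2^{-(1-o(1))L^{3/4}}.$$
By the cost bound, some $x_i'\in A\cap\mathrm{Ball}(x_i,r_i)$ is within $\theta r_i$ of a center $y_i\in Y$. Assign $A$ to the pair $(y_1,y_2)$. Since $\rho=\|y_1-y_2\|\ge60\max_i r_i$, this pair satisfies the hypothesis of Lemma 4.1 at level $\Lambda'$ in every cell between $B$ and $A$.

Apply Lemma 4.1 with $\xi=2^{-3h}$ at every node in these $h$ levels, to every pair of centers that satisfies its hypothesis there. The total failure probability is at most $2^hL^2\xi\le2^{-h}$. Suppose there is no failure and $\mathcal E$ holds. Then at each hyperplane node between $B$ and $A$,
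$$|f(y_1-y_2)|\ge2^{-O(h)}\rho,\qquad|f(x_i'-y_i)|\le L\theta\rho<\tfrac14|f(y_1-y_2)|.$$
So $f((y_1+y_2)/2)$ lies strictly between $f(x_1')$ and $f(x_2')$. As $x_1'$ and $x_2'$ go to the same child, the pair $(y_1,y_2)$ determines that child.

The paths to the cells assigned to one pair therefore branch only at sphere splits. Kraft's inequality gives $\sum2^{-s(A)}\le2^{-s(B)}$ over these cells. Also $\sum e(A)\le e(B)$, so Hölder's inequality gives $\sum W(A)\le W(B)$.

In every case, the descendants of $B$ have total weight at most $2^hW(B)$. Adding the contributions,
$$Z_L\le2+(L^2+2)Z_{L-h}+2^h\,\mathbb E\sum_{B\text{ rich}}W(B).$$
By (2), the first two terms are $o(Z_L)$. Classify the rich cells by $s(B)$ and by the power of two $\Lambda$ with $\Lambda\le\Lambda_B<2\Lambda$. There are $O(L^2)$ classes, and one of them gives (3). □

In particular, $n\ge1$ for large $L$. Choose $L$ witnesses for each $A\in\mathcal A$ by a fixed rule, and round their points to $\mathcal N_{\delta_0}$. A rounded witness $w=(x,r)$ of $A$ has three properties:

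- $x$ is within $\delta_0$ of a point of $A$.
- $\mu(A\cap\mathrm{Ball}(x,2r))\ge\Lambda/r^2$.
- $\|x-x'\|>32\max(r,r')$ for every other witness $(x',r')$ of $A$.

The sets $A\cap\mathrm{Ball}(x,2r)$ are pairwise disjoint over all members and witnesses. There are $O(L)$ possible radii, and the set $\mathcal W$ of possible witnesses has $\log|\mathcal W|=O(L\sqrt{\log L})$.

### 4.3. Most witnesses avoid the hyperplane

The *history* of a node $B$ consists of its position in the tree and the Gaussian vectors at its proper ancestors. Given this history, let $n_B$ be the expected number of members of $\mathcal A$ in the subtree of $B$. Let $\nu_B$ be the expected counting measure of their witnesses, which has total mass $Ln_B$. When $n_B>0$, put
$$\kappa_B=\frac{e(B)}{n_B\Lambda}\ge1,\qquad\zeta_B=\frac1{L\,(16L^3\kappa_B)^t}.$$

A *hub* of $B$ is a triple $(r,\sigma,z)$, where $\sigma\in[r,1]$ is a power of two and $z\in\mathcal N_\sigma$, such that the witnesses of radius $r$ with $\pi_\sigma(x)=z$ have $\nu_B$-measure at least $n_B/L^3$. There are $O(L^5)$ hubs.

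For $w=(x,r)$, let $\sigma_B(w)$ be the least $\sigma$ for which $(r,\sigma,\pi_\sigma(x))$ is a hub, if there is one. The disjoint sets attached to the witnesses of that hub all lie in $B\cap\mathrm{Ball}(x,4\sigma)$. Taking expectations of their total mass gives, for $\sigma=\sigma_B(w)$,
$$\mu(B\cap\mathrm{Ball}(x,4\sigma))\ge\frac{n_B\Lambda}{L^3\sigma^2}.\tag{4}$$

Call $w$ *undecided* at a hyperplane node $B$ if $\sigma_B(w)$ is undefined, or if $f_B(x)$ is within $\zeta_B\sigma_B(w)$ of the threshold. Otherwise call it *decided*.

**Lemma 4.5.** *If $w$ is drawn from $\nu_B/(Ln_B)$ independently of $g_B$, then it is undecided with probability $O(L^{-1/2})$.*

*Proof.* Taking $\sigma=1$ shows that $\sigma_B$ is undefined on a set of measure $O(n_B/L^2)$.

We claim that for any point $y$, the witnesses with $\|x-y\|<16\sigma_B(w)$ have measure at most $2n_B$. Those with $\sigma_B(w)=r$ have measure at most $n_B$, because each member of $\mathcal A$ has at most one of them. If $\sigma=\sigma_B(w)>r$, then $(r,\sigma/2,\pi_{\sigma/2}(x))$ is not a hub, and its net point is within $17\sigma$ of $y$. There are $O(L^2)$ such triples, each of measure less than $n_B/L^3$. This proves the claim.

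Now draw two witnesses $w,w'$ independently. By the claim, with probability $1-O(1/L)$ both scales are defined and $\|x-x'\|\ge16\max(\sigma_B(w),\sigma_B(w'))$. In that case, (4) and Lemma 4.1 give $|f_B(x-x')|\ge\zeta_B\|x-x'\|$ with probability at least $1-1/L$. The two witnesses cannot then both be undecided. Hence
$$\mathbb E\big[\mathbb P[w\text{ undecided}\mid g_B]^2\big]=O(1/L),$$
and Jensen's inequality finishes the proof. □

The witnesses that actually occur are not independent of $g_B$. To handle this we size-bias the tree, as in the spine method for branching processes (Lyons et al., 1995). Define a law $Q$ on triples (tree, $A$, $w$) by
$$\mathbb E_Q[F]=\frac1{nL}\,\mathbb E\sum_{A\in\mathcal A}\ \sum_{w\text{ witness of }A}F .$$
Let $B_\ell$ be the ancestor of $A$ at depth $\ell$, with $B_{L-h}=A$. Under $Q$, given the history of $B_\ell$, the witness has law $\nu_{B_\ell}/(Ln_{B_\ell})$.

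**Lemma 4.6.** *With $Q$-probability $1-o(1)$, the following all hold:*

1. *The event $\mathcal E$ occurs.*
2. *$w$ is undecided at no more than $L(\log L)^{-1/4}$ proper ancestors of $A$.*
3. *For every $\ell\le L-h$, the node $B=B_\ell$ satisfies*
$$\kappa_B^\tau\,2^{s-s(B)}\lesssim2^{-\beta(L-\ell)}n_B.\tag{5}$$

*Proof.* Under $Q$, the law of the tree has density at most $2^L$ with respect to its original law. So Lemma 4.2 gives the first statement.

For the second, let $g_\ell=g_{B_\ell}$, and let $b_\ell$ be the direction taken at $B_\ell$. Compare the $Q$-law of $(w,g_0,b_0,g_1,b_1,\dots)$ with the product of the uniform law on $\mathcal W$, standard Gaussians, and fair coins. The density is at most $|\mathcal W|2^L/(nL)$, so the relative entropy is $O(L\sqrt{\log L})$.

Let $H_\ell$ be the relative entropy of the $Q$-law of (history of $B_\ell$, $w$, $g_\ell$) from the law in which $g_\ell$ is replaced by a fresh Gaussian. The chain rule gives $\sum_\ell H_\ell=O(L\sqrt{\log L})$. Lemma 4.5 applies when $g_\ell$ is fresh, so by data processing,
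$$Q[w\text{ undecided at }B_\ell]\cdot\big(\tfrac12\log L-O(1)\big)\le H_\ell+1 .$$
The expected number of undecided levels is therefore $O(L/\sqrt{\log L})$, and Markov's inequality applies.

For the third, note that $\mathbb E_Q[W(B_\ell)/n_{B_\ell}]\le Z_\ell/n$. By Markov's inequality, (2) and (3), with probability $1-O(1/L)$ every $\ell$ satisfies
$$W(B_\ell)/n_{B_\ell}\le L^2Z_\ell/n\lesssim2^{-\beta(L-\ell)}2^{-(1-q)s}\Lambda^q .$$
Substitute $e(B)=\kappa_Bn_B\Lambda$ and raise both sides to the power $1/(1-q)$. This gives (5). □

### 4.4. Counting cells

**Theorem 4.1.** *$Z_L\le2^{o(L)}$, uniformly over $D$ and $S$.*

*Proof.* Assume (2). In a given tree, call a pair $(A,w)$ *good* if the conclusions of Lemma 4.6 hold. For a good pair, (5) and $n_{B_\ell}\le2^{L-\ell}$ give
$$\kappa_{B_\ell}^\tau\lesssim2^{L-\ell}.\tag{6}$$

Minimize $\zeta_B\sigma_B(w)$ over the hyperplane ancestors $B$ at which $w$ is decided, together with $B=A$, where $\sigma_A(w)=r$. Let $\ell^*$ be the depth of a minimizer. Let $\delta$ be the largest power of two not exceeding $1/(4L)$ times the minimum. By (6), $\delta\ge2^{-O(L)}\ge\delta_0$.

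Both $\pi_\delta(x)$ and some point of $A$ are within $\delta$ of $x$. By $\mathcal E$, they lie strictly on the same side of every hyperplane at which $w$ is decided. Hence, starting from any ancestor $B$, we can find $A$ from:

- the point $\pi_\delta(x)$;
- the undecided levels and the directions taken there, for which there are $2^{o(L)}$ possibilities;
- the directions taken at the remaining $s-s(B)$ sphere splits.

Choose $\ell$ and $r$ so that good pairs with $\ell^*=\ell$ and radius $r$ have $Q$-probability $\Omega(L^{-2})$. The expected number of such pairs is $\gtrsim n$. We count them in two ways.

First, count those below a node $B$ at depth $\ell$. The hub $(r,\sigma,z)$ with $\sigma=\sigma_B(w)$ determines $\delta$, and $\pi_\delta(x)$ is within $2\sigma$ of $z$. There are $O(L^5)$ hubs, and each leaves $O((\sigma/\delta)^d)\lesssim\kappa_B^{td}$ choices for this point. By (5), the number of pairs below $B$ is
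$$\lesssim\kappa_B^{td}\,2^{s-s(B)}\lesssim2^{-\beta(L-\ell)}n_B .$$
Summing over $B$ and taking expectations gives $n\lesssim2^{-\beta(L-\ell)}n$. Thus $L-\ell=o(L)$. By (6), $\kappa_{B_\ell}\lesssim1$, and so $\delta\gtrsim r$.

Second, count from the root. Since $\delta\gtrsim r$, we get $n\lesssim2^sr^{-d}$. The witnesses carry disjoint sets of mass at least $\Lambda/r^2$, so $n\Lambda\lesssim r^2$. Also $n\Lambda\le e(S)\le1$. Therefore
$$n\lesssim2^s(n\Lambda)^{-d/2}\le2^s(n\Lambda)^{-\tau}.$$
This says that $n\,2^{-(1-q)s}\Lambda^q\lesssim1$, which contradicts (2) and (3). □

*Proof of the upper bounds in Theorem 3.1.* A cell at depth $L$ has $e(A)\le2^{-L}\Delta^2(A)\le2^{-L}$. So the cells with $s(A)\le s_0$ contribute at most $2^{-(1-q)(L-s_0)}Z_L$ to the expected error. For $c=\infty$, take $s_0=0$ to get
$$\mathbb E[VQ_L]\le2^{-L/(\tau+1)+o(L)}.$$

For finite $c$, Proposition 3.1 and induction on the depth give $\sum_A2^{-L}\Delta^2(A)2^{\alpha_cs(A)}\le1$. So the cells with $s(A)>s_0$ contribute at most $2^{-\alpha_cs_0}$. Take $s_0=L/(\alpha_c(\tau+1)+1)$ to get
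$$\mathbb E[VQ_L]\le2^{-L/(\tau+1+1/\alpha_c)+o(L)}.$$
Finally, $2/\alpha_c<3$ when $c\ge2^{20}$. □

**A shift removes the dependence on $t$.** Suppose we iterate $\Sigma_A+\lambda e(A)I$ in place of $\Sigma_A$, for any fixed $\lambda>0$. After normalization, $f_A(z)$ has standard deviation between $(\lambda/(1+\lambda))^t\|z\|$ and $\|z\|$. Lemma 4.1 then holds with a constant in place of its last factor. The proof runs as for $t=0$ and gives the same upper bounds as for $t=0$.

## 5. A Matching Lower Bound

Fix $t\ge1$, $d>0$ and $\eta>0$, and let $T$ be a large integer. In this section, implicit constants depend only on $t,d,\eta$.

The data consist of a heavy point at the origin and a sequence of *generations*. The origin pins every median hyperplane. Each generation controls the splitting directions for about $T$ levels. During that time, all later generations are routed by tiny perturbations, and their error is not reduced.

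### 5.1. An alphabet that splits evenly

Let $m$ be the least odd integer with $m\ge T^{50t}$.

**Lemma 5.1.** *There is a set $U=-U\subset\{\pm m^{-1/2}\}^m$ of size $2^T$ such that $|u\cdot v|=O(\sqrt{T/m})$ whenever $v\ne\pm u$, and*
$$\Big\|\sum_{u\in X}uu^T\Big\|=O(1+|X|T/m)\quad\text{for all }X\subseteq U.$$

*Proof.* Draw $2^{T-1}$ vectors uniformly and add their negatives. The first property follows from Hoeffding's inequality and a union bound.

An $m\times a$ matrix of independent signs has norm $O(\sqrt m+\sqrt a+\lambda)$ with probability at least $1-2e^{-\lambda^2}$ (Vershynin, 2018, Theorem 4.4.5). Take $\lambda=2\sqrt{aT}$, and apply a union bound over $a$ and over the at most $2^{aT}$ subsets of size $a$. Adding the negatives costs a factor of two. □

For nonempty $X\subseteq U$ and $0\le\omega\le1/2$, let $\bar u=\mathrm{mean}(X)$ and put
$$M_X=\frac1{|X|}\sum_{u\in X}uu^T,\qquad C_X=M_X-\omega\,\bar u\bar u^T .$$
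Note that $M_X/2\preceq C_X\preceq M_X$.

**Lemma 5.2.** *Every $u\in X$ has $\|C_X^tu\|\ge(2m^2)^{-t}$. Suppose $|X|\ge2$, $(u,v)$ is a uniformly random pair of distinct elements of $X$, and $g$ is an independent standard Gaussian vector. Then $g\cdot C_X^tu$ and $g\cdot C_X^tv$ have the same sign with probability at most $1/2+1/T$.*

*Proof.* Since $m$ is odd, all inner products in $U$ have absolute value at least $1/m$. So $u^TC_Xu\ge1/(2m^2)$, and Jensen's inequality gives the first claim.

Let $\rho$ be the cosine of the angle between $C_X^tu$ and $C_X^tv$. The signs agree with probability $1/2+\arcsin(\rho)/\pi\le1/2+\max(\rho,0)$. It suffices to show that $\mathbb E\max(\rho,0)\le1/T$. Let $a=|X|$.

First suppose $a\le m^{1/4}$. Choose one vector from each antipodal pair that meets $X$. Their Gram matrix is within $\vartheta=O(a\sqrt{T/m})=o(1/T)$ of the identity in operator norm. We may therefore replace them by orthonormal vectors, changing $aC_X$ and each $u$ by $O(\vartheta)$.

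After this replacement, $aC_X$ equals $2I$ on the span of the antipodal pairs contained in $X$. On the span of the other elements it equals $I-(\omega/a)zz^T$, where $z$ is their sum. Hence $u^T(aC_X)^{2t}v\le0$ for distinct $u,v$, while $u^T(aC_X)^{2t}u\ge4^{-t}$. For the original vectors, this gives $\rho\le O(\vartheta)$.

Now suppose $a>m^{1/4}$, and let $b=\min(a,m)$. Lemma 5.1 gives $\|M_X\|=O(T/b)$. Write $C_X^+$ for the pseudoinverse. The average of $u^TC_X^+u$ over $X$ is $\operatorname{tr}(C_X^+M_X)\le2b$. So all but a $1/(4T)$ fraction of the elements have $u^TC_X^+u\le8Tb$. By Cauchy–Schwarz and Jensen, these elements satisfy $\|C_X^tu\|\ge(8Tb)^{-t}$.

The average of $(u^TC_X^{2t}v)^2$ over all pairs is
$$\operatorname{tr}(C_X^{2t}M_XC_X^{2t}M_X)\le\|M_X\|^{4t+1},$$
and its average over distinct pairs is at most twice this. Therefore
$$\mathbb E|\rho|\le\frac1{2T}+O\big(T^{4t+1/2}b^{-1/2}\big)\le\frac1T .\qquad\square$$

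### 5.2. The data

Set
$$\gamma=2^{-T/d},\qquad\varphi=2^{-\lceil(1+\eta)T/(td)\rceil},\qquad\varepsilon=m^{-4t}.$$
Then $|U|=\gamma^{-d}$ and $\varphi^t\le\gamma^{1+\eta}$. Note that $\gamma$ is exponentially small in $T$, while $\varepsilon$ is only polynomially small.

Fix $J\ge1$. The ambient space is an orthogonal sum of *blocks* $H_{j,v}$, for $0\le j\le J$ and $v\in U$. The blocks with first index $j$ form *layer* $j$. Each block is a copy of $\mathbb R^m\oplus\mathbb R^{|U|/2}$, and $[z]_{j,v}$ denotes the copy of $z$ in $H_{j,v}$. In the second summand, choose unit vectors $\hat u$ for $u\in U$, with $\widehat{-u}=-\hat u$ and all other pairs orthogonal. Fix an arbitrary letter $u_{-1}\in U$.

For $0\le k\le J$, *generation* $k$ consists of the points
$$R_k\Big(\sum_{j=0}^{k-1}\gamma^{k-j}[u_j]_{j,u_{j-1}}+[u_k+\iota\varepsilon\hat u_k]_{k,u_{k-1}}\Big),$$
one for each *word* $u_0\cdots u_k\in U^{k+1}$ and each $\iota\in\{1,2\}$. These points share a total mass $w_k$ equally, and their norms lie in $[R_k,\frac32R_k]$. All remaining mass is at the origin. We use two data sets:

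- $S$ has $R_k=\varphi^{k/2}$ and $w_k=2^{-13-10k}$. We use it with any $c\ge2^{20}$.
- $S'$ is the same, except that $R_J=1$ and $w_J=2^{-13-10J}\varphi^J$. We use it with $c=\infty$.

In both, $w_kR_k^2=2^{-13-10k}\varphi^k$. All masses are dyadic, so they are realized by multisets whose size is any sufficiently large power of two. The diameters are at most 3, so rescaling to diameter 1 costs only a constant factor.

**Lemma 5.3.** *$S$ and $S'$ are $(K,d)$-homogeneous, with $K$ independent of $J$.*

*Proof.* Two points of generation $k$ whose words differ at position $k-i$ are at least $R_k\gamma^i$ apart. If they have the same $\iota$ and their words agree at positions $k-i,\dots,k$, then they are within $4R_k\gamma^i$.

Consider a ball of radius $R$, and let $r\le R$. Generations with $R_k<r/2$ lie in $\mathrm{Ball}(0,r)$. For any other generation, only the letters $u_{k-i}$ with $R_k\gamma^i\le2R$ can vary within the ball. Fixing $\iota$ and the letters with $R_k\gamma^i>\gamma r/4$ locates a point to within $r$. Each letter has $\gamma^{-d}$ values, so
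$$2\gamma^{-2d}\big(8\min(R,R_k)/r\big)^d$$
balls suffice for this generation.

The ball meets at most two generations with $R_k>10R$. The bounds for the remaining generations form a geometric series, with at most one extra term in $S'$. □

### 5.3. One split

Let $P=T+10$. Let $\mathbf u$ be a word of length $j$, and let $X\subseteq U$ be nonempty. A cell has *type* $(\mathbf u,X)$ if its nonzero points are exactly the data points whose word begins with $\mathbf uu$ for some $u\in X$. The points with a given $u$ form the *family* of $u$.

Suppose such a cell has depth $jP+i$, with $j<J$. The fraction of the cell that belongs to generation $j$ is
$$\omega=2^{i-T-13}|X|.\tag{7}$$
Generation $j+h$ occupies a fraction $\omega_h\le2^{-10h}\omega$, and $\omega_hR_{j+h}^2\le\varphi^h\omega R_j^2$.

If $\omega\le1/8$, most of the cell is at the origin. A hyperplane split then routes every point with nonzero projection according to its sign. If also $\omega\ge2^{-16}$ and the data set is $S$, then $\Delta\le3R_j$, and (1) gives $\Delta_a^2\ge\omega R_j^2$. So $\Delta^2<2^{20}\Delta_a^2$, and the split is indeed by a hyperplane.

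**Lemma 5.4.** *Suppose such a cell has $\omega\le1/8$ and is split by a hyperplane. Let $a=|X|$.*

1. *With probability $1-O(T^{-2})$, no family is divided.*
2. *If $a\ge2$, choose two distinct families uniformly at random. The probability that no family is divided and these two go to the same child is at most $1/2+2/T$.*
3. *If $a=1$, then with probability $\Omega(\varepsilon^{4t+2})$, generation $j$ goes to one child and all later generations go to the other.*

*Proof.* Let $C$ be the covariance matrix of the cell divided by $\omega R_j^2$, and let $p=C^tg$. Identify $u$ and $\hat u$ with their copies in $H_{j,u_{j-1}}$. Put $y=\sum_{l<j}\gamma^{j-l}[u_l]_{l,u_{l-1}}$, so that $\|y\|\le2\gamma$. The points in the family of $u$ have the form
$$R_j(y+u+\iota\varepsilon\hat u)\qquad\text{or}\qquad R_{j+h}\gamma^h\Big(y+u+\sum_{l=1}^h\gamma^{-l}z_l\Big),$$
where $z_l$ lies in a single block of layer $j+l$ and $\|z_l\|\le2$.

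*Layers above $j$.* Given the generation, $\iota$, and the earlier letters, $z_l$ has mean zero, because $U=-U$. So every block of layer $j+l$, for $l\ge1$, is uncorrelated with every other block and is invariant under $C$.

Such a block is used by at most a $1/a$ fraction of each generation in the cell. The trace of $C$ on it is therefore at most
$$\frac1a\sum_{h\ge l}4\varphi^h\gamma^{2(h-l)}\le\frac{8\varphi^l}a .$$
A centered Gaussian vector exceeds $\lambda$ times its root-mean-square norm with probability at most $2e^{-\lambda^2/4}$. Apply this with $\lambda=lT$ to the component of $p$ in each of the $2^T$ blocks of layer $j+l$, for all $l\ge1$. Except with probability $e^{-\Omega(T^2)}$, all points satisfy
$$\Big|p\cdot\sum_l\gamma^{-l}z_l\Big|\le\sum_{l\ge1}2lT\gamma^{-l}\Big(\frac{8\varphi^l}a\Big)^t=O\Big(\frac{T\gamma^\eta}a\Big).\tag{8}$$

*Layers up to $j$.* Consider the second moment on these layers, divided by $\omega R_j^2$. Generation $j$ contributes $M_X+O(\varepsilon)$, and later generations contribute $O(\gamma^2)$. The mean divided by $\sqrt\omega R_j$ is $\sqrt\omega\,\bar u+O(\varepsilon)$, since $\omega_hR_{j+h}\le\varphi^{h/2}\sqrt\omega R_j$. So $C=C_X+O(\varepsilon)$ in operator norm on these layers, and
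$$C^t(y+u)=C_X^tu+O(\varepsilon).\tag{9}$$

The coordinate along $\hat u$ is nonzero only on generation $j$ of the families $\pm u$, where it is at most $2\varepsilon R_j$ in absolute value. Hence $\|C\hat u\|=O(\varepsilon/a)$, and so $\|C^t\hat u\|=O(\varepsilon/a)$. Except with probability $e^{-\Omega(T^2)}$, we have $|p\cdot\hat u|=O(T\varepsilon/a)$ for all $u\in X$.

*Statements 1 and 2.* On these events, each point in the family of $u$ has projection equal to a positive multiple of
$$p\cdot(y+u)+O(T\varepsilon^2/a).$$
By (9) and Lemma 5.2, the first term has standard deviation $\Omega(m^{-2t})$. By a union bound over the $a$ families, it dominates the error term in all of them, except with probability $O(m^{2t}T\varepsilon^2)$. This proves statement 1.

By (9), the angle between $C^t(y+u)$ and $C_X^tu$ is $O(m^{-2t})$. So $p\cdot(y+u)$ and $g\cdot C_X^tu$ differ in sign with probability $O(m^{-2t})$. Statement 2 now follows from Lemma 5.2.

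*Statement 3.* The components of the points in layers up to $j$ lie in the plane spanned by the orthogonal vectors $y+u$ and $\hat u$. By (1) and the two points of generation $j$, the eigenvalues of $C$ on this plane are $\Omega(\varepsilon^2)$. So the Gaussian pair $(p\cdot(y+u),\,p\cdot\hat u)$ has covariance between $\Omega(\varepsilon^{4t})I$ and $O(1)I$. Its density is therefore $\Omega(1)$ on the rectangle
$$[\varepsilon^{2t+2},2\varepsilon^{2t+2}]\times[-2\varepsilon^{2t},-\varepsilon^{2t}],$$
which has area $\varepsilon^{4t+2}$. On this rectangle, generation $j$ has negative projection. By (8), whose failure probability is negligible in comparison, all later generations have positive projection. □

### 5.4. The whole tree

**Lemma 5.5.** *Suppose a cell at depth $jP$, with $j<J$, has type $(\mathbf u,U)$. Let $u\in U$ be uniform and independent of the tree. With probability at least $p_T=T^{-O(1)}$, the cell has a descendant at depth $(j+1)P$ of type $(\mathbf uu,U)$.*

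*Proof.* Follow the family of $u$ for $T+9$ levels. Let $a_i$ be the number of families in its cell after $i$ levels, and let $\omega^{(i)}=2^{i-T-13}a_i$, as in (7). Consider the processes
$$(a_i-1)\big(\tfrac12+\tfrac2T\big)^{-i}\qquad\text{and}\qquad1/\omega^{(i)} .$$
Stop them if $\omega^{(i)}$ leaves $[2^{-16},1/8]$, and set them to zero if a family is divided before then.

Given the cells so far, $u$ is uniform among the $a_i$ families. So the first process is a supermartingale by Lemma 5.4. The second is also a supermartingale, because a child with $a'$ families is followed with probability $a'/a_i$.

By the maximal inequality, the processes stay below $4\cdot2^T$ and $2^{16}$ respectively, with probability at least $1-\frac14-\frac18$. A family is divided with probability $O(1/T)$. So with probability at least $1/2$, no family is divided and, up to the stopping time,
$$\omega^{(i)}>2^{-16},\qquad a_i-1<4\,(1+4/T)^{T+9}\,2^{T-i}<2^{T-i+8}.$$
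The second bound gives $\omega^{(i)}<2^{-5}+2^{-4}<1/8$, so the processes are never stopped. It also gives $a_{T+9}=1$. Statement 3 of Lemma 5.4 supplies the last split. □

*Proof of the lower bounds in Theorem 3.1.* The root has type $(\text{empty word},U)$. Choose a uniformly random word $\mathbf u$ of length $J$. By Lemma 5.5, with probability at least $p_T^J$ there is a cell of type $(\mathbf u,U)$ at depth $JP$.

The nonzero points of this cell belong to generation $J$ and have mass $w_J2^{-TJ}$. They form at most a $2^{-13}$ fraction of the cell. Applying (1) and summing over words,
$$\mathbb E[VQ_{JP}]\ge\tfrac12\,p_T^J\,w_JR_J^2=2^{-14}(2^{-10}p_T\varphi)^J.\tag{10}$$

In $S'$, the nonzero points form only a $2^{-13}\varphi^J$ fraction of such a cell. The origin keeps its majority in every descendant for another $J\log(1/\varphi)$ levels. So for $S'$, the bound (10) still holds at depth $J(P+\log(1/\varphi))$.

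As $T\to\infty$,
$$\frac PT\to1,\qquad\frac{\log(1/\varphi)}T\to\frac{1+\eta}{td},\qquad\frac{\log(1/p_T)}T\to0 .$$
Let $d'<2td/(1+\eta)$ in the case of $S$, and $d'<2td/(1+\eta)+2$ in the case of $S'$. Fix $T$ sufficiently large, which fixes $K$ by Lemma 5.3. Given $L$, choose the least $J$ for which the relevant depth is at least $L$. Since the VQ-error is nonincreasing in the depth, $\mathbb E[VQ_L]\ge2^{-2L/d'}$ for all large $L$. Letting $\eta\to0$ proves the lower bounds. Together with the upper bounds, this also proves Corollary 3.1. □

**Repeated points are not needed.** Replace the copies of each point $x$ by $x+\vartheta^iv$ for $i=1,2,\dots$, where $v$ is a new unit vector. For small $\vartheta$, this changes $K$ by a factor depending only on $d$. On the events used above, every nonzero point has nonzero projection, and the outlier test fails strictly. For fixed Gaussian vectors these conditions persist as $\vartheta\to0$, so Fatou's lemma gives the same exponents for sets of distinct points.

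## 6. Conclusion

We showed that an APD tree with $t\ge1$ power iterations and median hyperplane splits has effective dimension exactly $2td+2$ on data of Assouad dimension $d$. In the worst case, iterations therefore cost depth as well as time, and any fixed shift of the power method removes the dependence of the exponent bound on $t$. With outlier splits, we determined the effective dimension to within an additive 5 for $c\ge2^{20}$. The exact additive term, and a lower bound for smaller $c$, remain open.
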